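\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Exact free energies from non-adiabatic metadynamics with many walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metadynamics at constant deposition rate gives an unbiased free energy, with a computable Gaussian error, if the collective variables are adiabatically separated from the other degrees of freedom. Otherwise it is in general biased. We prove that this separation can be replaced by a large number $N$ of walkers. We consider overdamped dynamics in an arbitrary smooth potential, walkers initially spread over the collective variables, and generic hills of finite rank, deposited at a fixed rate per walker that need not be small. The time-averaged bias then relaxes exponentially to its equilibrium value, with a systematic error at most $N^{-1+o(1)}$. The instantaneous error becomes Gaussian, and its variance is an explicit ratio of static averages. With inertia, at any finite friction, the same limit is unstable.
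\end{abstract}

\maketitle

A driven system can reveal its equilibrium free energy even when the driving is fast. For a protocol fixed in advance this follows from Jarzynski's equality \cite{jarz}, which requires no separation of time scales. Much less is known when the system generates its own protocol, as in metadynamics \cite{lp}. Here repulsive hills are deposited along the trajectory of a few collective variables (CVs), and the free energy is read from their sum.

The basic theory of this method is due to Bussi, Laio and Parrinello \cite{blp}. Assuming that the CVs obey a closed overdamped Langevin equation, they found a stationary state in which the error is a centered Gaussian field. They also observed that this state is unchanged when several walkers build one common bias \cite{mw}. For kernels of finite rank, convergence to the single-walker state has since been proved \cite{bg,jlz} and quantified \cite{lorler}. Full Gaussian hills have been treated in the limit of instantaneous equilibration \cite{br}. All these results are adiabatic. Jourdain, Leli\`evre and Zitt \cite{jlz} showed on examples that, when hidden variables lag behind the CVs, the time-averaged bias converges to a wrong profile.

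The accepted remedy is to let the deposition rate vanish \cite{wt,dpv}. Leli\`evre, Rousset and Stoltz \cite{lrs07} considered instead infinitely many walkers, with the hill height divided by their number. They noted that a stationary state of the resulting mean-field equation must be exact, but left its convergence open. Mean-field convergence has been established for other schemes, in which the bias is a function of the current distribution and has no memory \cite{lrs08,blassel}.

In this Letter we show that both conclusions of Ref.~\cite{blp}, the absence of a systematic error and an explicit Gaussian law, can be recovered without the adiabatic hypothesis and without lowering the hills. It is enough to use many walkers. The bias then oscillates with an amplitude of order one and a frequency of order $\sqrt N$. This is too fast for the hidden variables, which feel only the average bias and therefore equilibrate. The main difficulty is to prove that they do not pump energy into the oscillation.

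Let the configuration $x$ belong to a compact connected Riemannian manifold $M$ of dimension $n$ without boundary, for instance a periodic box. The metric is the inverse of the diffusion tensor, $U$ is a smooth potential, and the temperature is one. The CVs $s(x)\in\Omega$ are smooth, and under the weight $e^{-U}$ they have a density proportional to $e^{-F(s)}$. As in Refs.~\cite{bg,jlz}, we keep finitely many terms in the kernel,
\begin{equation}
g(s,s')=\sum_{k=1}^m g_k\,a_k(s)a_k(s'),\qquad g_k>0,
\end{equation}
where the $a_k$ are smooth and have zero mean on $\Omega$. With $\phi_k(x)=\sqrt{g_k}\,a_k(s(x))$ the bias takes the form $\theta\cdot\phi$, and $N$ walkers with independent noises evolve according to
\begin{subequations}\label{meta}
\begin{align}
dx_i&=-\nabla(U+\theta\cdot\phi)(x_i)\,dt+\sqrt2\,dW_i,\\
d\theta&=\textstyle\sum_{i=1}^N\phi(x_i)\,dt .\label{metab}
\end{align}
\end{subequations}
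The $g_k$ do not depend on $N$. We write $\mu(f)$ for the average of $f$ under a measure $\mu$, denote by $\mu_t$ the empirical distribution of the walkers, and set
\begin{equation}
K_{kl}(\mu)=\mu(\nabla\phi_k\cdot\nabla\phi_l).
\end{equation}
Our first two assumptions concern the basis and the initial condition.

(A) For every $\theta\ne0$, $\nabla(\theta\cdot\phi)\neq0$ almost everywhere.

(B) The initial bias is fixed and the initial positions are independent of the noise. As $N\to\infty$, $\mu_0$ converges weakly in probability to a nonrandom $\rho_0$ with $K(\rho_0)>0$, and $\sqrt N\mu_0(\phi)$ is bounded in probability.

Both hold, for example, for Fourier modes of periodic CVs without critical points, if the walkers are drawn independently from any law under which $s$ is uniform. The hidden variables may be arbitrarily far from equilibrium, and the initial bias may be zero.

The function $\log\int e^{-U-\theta\cdot\phi}$ is strictly convex by (A). It also diverges at infinity, because $\theta\cdot\phi$ takes a negative value for each $\theta\neq0$. Otherwise, since $\rho_0(\phi)=0$, it would be minimal on the support of $\rho_0$, contradicting $K(\rho_0)>0$. Let $\theta_*$ be the minimizer. If $F$ is a combination of the $a_k$ and a constant, which is the solvability condition of Ref.~\cite{blp}, then $\theta_*\cdot\phi=-F$ up to a constant. In general $-\theta_*\cdot\phi$ is the best approximation of $F$ in the variational sense of Ref.~\cite{ves}. We therefore define the error as
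\begin{equation}
\epsilon=\vartheta\cdot\phi,\qquad \vartheta=\theta-\theta_* .
\end{equation}

Let $U_*=U+\theta_*\cdot\phi$, and let $\pi\propto e^{-U_*}$ be the flattened ensemble, for which $\pi(\phi)=0$. Its generator is $L=\Delta-\nabla U_*\cdot\nabla$. Its logarithmic Sobolev constant $\alpha_*>0$ is the largest number such that $\cI(\rho|\pi)\ge2\alpha_*\cH(\rho|\pi)$ for all $\rho$, where $\cH$ is the relative entropy and $\cI$ the relative Fisher information. An orthogonal transformation of the $\phi_k$ does not change the dynamics, so we may take $K(\pi)$ diagonal and write
\begin{equation}
K_{kl}(\pi)=\sigma_k^2\delta_{kl},\qquad J_{kl}=\pi(L\phi_k\,L\phi_l),
\end{equation}
with $\sigma_k>0$. The matrix $J$ is positive definite, since $L$ annihilates only constants. The last assumption excludes three-wave resonances.

(C) $\sigma_j\ne\sigma_k+\sigma_l$ for all $j,k,l$.

For almost every choice of the $g_k$, the $\sigma_k$ are even rationally independent. Indeed, $\pi$ does not depend on the $g_k$. For an integer vector $\ell\ne0$, the product of the numbers $\sum_k\pm\ell_k\sigma_k$ over all signs and all orderings of the $\sigma_k$ is therefore a polynomial in the $\sqrt{g_k}$. It is nonzero when the $g_k$ are widely separated, so it vanishes only on a null set.

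We can now state the result. We fix $r>n/2+5$ and denote by $\|\cdot\|$ the norm of the Sobolev space $H^{-r}(M)$, which metrizes weak convergence of probability measures. We also fix $0<\alpha<\alpha_*$ and $0<\nu<1/8$, and put
\begin{equation}
\eta=N^{-1/2+2\nu},\qquad t_{\max}=\exp(N^\nu).
\end{equation}
Brackets $\langle\cdot\rangle$ denote the time average over any prescribed window of length $\tau\ge N^{4\nu}$ contained in $[\alpha^{-1}\log N,\,t_{\max}]$. The symbol $O_P$ denotes a bound in probability.

\emph{Theorem.} Assume (A), (B), (C) and let $N\to\infty$.

(i) There are constants $C$ and $t_0$ such that, with probability tending to one, for all $t\in[t_0,t_{\max}]$
\begin{equation}\label{conv}
\Big|\int_t^{t+1}\vartheta\,dt'\Big|+\|\mu_t-\pi\|\le C\,(e^{-\alpha t}+\eta).
\end{equation}

(ii) If the $\sigma_k$ are distinct, then
\begin{equation}\label{unbiased}
\langle\vartheta\rangle=O_P\big(N^{-1+5\nu}+(N\tau)^{-1/2}\big).
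\end{equation}

(iii) If $\Pi$ projects on the eigenspace of $K(\pi)$ with eigenvalue $\sigma^2$, then, in probability,
\begin{equation}\label{sumrule}
\langle\Pi\vartheta\cdot J\Pi\vartheta\rangle\to\sigma^2\tr\Pi .
\end{equation}
If the $\sigma_k$ are rationally independent, the distribution of $\vartheta$ over the window converges in probability, with all its moments, to that of independent centered Gaussians of variances $\sigma_k^2/J_{kk}$. In particular,
\begin{equation}\label{error}
\langle\epsilon^2(x)\rangle\to\sum_k\frac{\pi(|\nabla\phi_k|^2)}{\pi\big((L\phi_k)^2\big)}\,\phi_k^2(x).
\end{equation}

The proof starts from a change of variables that exposes the oscillation. Below, $C$ denotes constants independent of $N$. For smooth $f$ and $K(\mu)>0$ define
\begin{gather}
\lambda(\mu)=K(\mu)^{-1}\mu(L\phi),\quad \cD_k\mu(f)=\mu(\nabla\phi_k\cdot\nabla f),\nonumber\\
\cA\mu(f)=\mu(Lf)-\lambda(\mu)\cdot\cD\mu(f).
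\end{gather}
Thus $\cA\mu(\phi)=0$, so that $\lambda$ is the value of $\vartheta$ that would hold $\mu(\phi)$ still. The new variables are $z=(p,u)$, with
\begin{equation}
p=\sqrt N\,\mu_t(\phi),\qquad u=\vartheta-\lambda(\mu_t).
\end{equation}
It\^o's formula turns Eq.~\ref{meta} into
\begin{subequations}
\begin{align}
d\mu(f)&=[\cA\mu(f)-u\cdot\cD\mu(f)]\,dt+dM^f,\label{dmu}\\
dp&=-\sqrt N\,Ku\,dt+\sqrt N\,dM^\phi,\\
du&=\sqrt N\,p\,dt-d\lambda(\mu),
\end{align}
\end{subequations}
where the martingales have covariation $d[M^f,M^h]=(2/N)\mu(\nabla f\cdot\nabla h)\,dt$.

We call a smooth function of finitely many averages $\mu(f)$ an \emph{observable}, and extend $\cA$ and $\cD_k$ to observables by the chain rule. We work on the compact convex set $\cP_c$ of probability measures with $K(\mu)\ge c>0$, where $K^{-1}$ and $\lambda$ are bounded and Lipschitz. If $\Phi$ is a polynomial of degree $q$ in $z$ whose coefficients are observables, then on $\cP_c$
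\begin{multline}\label{ito}
d\Phi=\big[\sqrt N\,R\Phi+G\Phi\\
+O\big(N^{-1/2}(1+|z|)^q\big)\big]dt+dM,
\end{multline}
where, with $\cA$ and $\cD$ acting on the coefficients,
\begin{align}
R&=p\cdot\partial_u-Ku\cdot\partial_p,\nonumber\\
G&=\cA-u\cdot\cD+[(u\cdot\cD)\lambda-\cA\lambda]\cdot\partial_u+\partial_p\cdot K\partial_p .
\end{align}
The remainder collects the It\^o terms that involve the martingale part of an observable. The quadratic variation of $M$ grows at a rate at most $C|\partial_p\Phi|^2+CN^{-1}(1+|z|)^{2q}$. At $\mu=\pi$ both $\lambda$ and $\cA$ vanish, and an integration by parts gives
\begin{equation}\label{damping}
(u\cdot\cD)\lambda\big|_\pi=-K(\pi)^{-1}Ju .
\end{equation}
This term will provide the damping.

We first study the evolution obtained by discarding $u$ and the noise,
\begin{equation}\label{fp}
\partial_t\rho=\cA\rho=\Delta\rho+\dv\big[\rho\,\nabla(U_*+\lambda(\rho)\cdot\phi)\big].
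\end{equation}
This is a Fokker-Planck equation with $\rho(\phi)$ constrained to be constant. The entropy structure of such equations is known \cite{ens,constr}, and we derive what we need. The divergence term is an analytic map from the open set $\{K>0\}$ of $H^{-r}$ into $H^{-r-1}$. A semilinear heat equation with this property has a unique local solution, which is analytic in $t>0$ \cite{henry}. Once $\lambda_t=\lambda(\rho_t)$ is given, Eq.~\ref{fp} is linear, so $\rho_t$ is a smooth positive probability density for $t>0$.

Suppose that a continuous path satisfies $\mu_t=\mu_0+\int_0^t\cA\mu\,dt'+Z_t$, and that both $\mu_t$ and a solution $\rho_t$ of Eq.~\ref{fp} stay in $\cP_c$. Then, for $t\le T$,
\begin{equation}\label{stab}
\|\mu_t-\rho_t\|\le C_T\Big(\|\mu_0-\rho_0\|+\sup_{t'\le t}\|Z_{t'}\|_{H^{2-r}}\Big).
\end{equation}
In fact, in Duhamel's formula $Z$ contributes $Z_t+\int_0^t\Delta e^{(t-t')\Delta}Z_{t'}dt'$. The divergence terms contribute at most $C_T\int_0^t(t-t')^{-1/2}\|\mu_{t'}-\rho_{t'}\|dt'$, and the singular Gronwall inequality applies.

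Let $\pi_\lambda\propto e^{-\lambda\cdot\phi}\pi$. Because $\rho_t(\phi)$ is constant,
\begin{equation}\label{entropy}
\frac{d}{dt}\cH(\rho_t|\pi)=-\cI(\rho_t|\pi_{\lambda_t}).
\end{equation}
A sublevel set of $\cH$ is weakly compact and consists of absolutely continuous measures, so by (A) it lies in some $\cP_c$. Hence the solution is global and $\lambda_t$ is bounded. For bounded $\lambda$ we have $\log\pi(e^{-\lambda\cdot\phi})\ge|\lambda|^2/C$, and thus
\begin{align}
\cH(\rho|\pi_\lambda)&=\cH(\rho|\pi)+\lambda\cdot\rho(\phi)+\log\pi(e^{-\lambda\cdot\phi})\nonumber\\
&\ge\cH(\rho|\pi)-C|\rho(\phi)|^2.\label{pyth}
\end{align}
The logarithmic Sobolev constant of $\pi_\lambda$ is at least $\alpha_*e^{-\operatorname{osc}(\lambda\cdot\phi)}$ \cite{hs}. Since $\rho_0(\phi)=0$, Eqs.~\ref{entropy} and \ref{pyth} show that the solution issued from the measure $\rho_0$ of (B) tends to $\pi$. From now on $\rho_t$ denotes this solution, and $c$ is such that $K(\rho_t)\ge2c$ for all $t\ge0$.

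We also need a local rate. Fix $\alpha<\alpha_1<\alpha_*$. For a probability measure $\mu$ close enough to $\pi$, the solution $\rho_t^\mu$ issued from $\mu$ stays in $\cP_c$ and obeys
\begin{equation}\label{local}
\|\rho^\mu_t-\pi\|\le C_1e^{-\alpha_1t}\|\mu-\pi\|+C_1|\mu(\phi)| ,
\end{equation}
with $C_1\geq1$. For $t\le1$, Eq.~\ref{stab} gives $\|\rho^\mu_t-\pi\|+|\lambda_t|\le C\|\mu-\pi\|$. The difference $\rho^\mu_t-\pi$ solves a linear parabolic equation, with spatially smooth coefficients and the smooth source $\dv[\pi\nabla(\lambda_t\cdot\phi)]$. By parabolic smoothing its $L^2$ norm at $t=1$ is at most $C\|\mu-\pi\|$, whence $\cH(\rho_1^\mu|\pi)\le C\|\mu-\pi\|^2$. Afterwards the entropy decreases, so $\lambda_t$ remains small and the logarithmic Sobolev constant remains above $\alpha_1$. Equations \ref{entropy} and \ref{pyth} and Pinsker's inequality now give Eq.~\ref{local}.

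Next we show that the walkers follow Eq.~\ref{fp} as long as the oscillation is moderate. Consider a time interval of fixed length $T$ starting at $t_1$, and stop the process if $\mu_t$ leaves $\cP_c$ or $|z|$ reaches $N^\nu$. For a vector $\Psi$ of observables, $R(p\cdot K^{-1}\Psi)=-u\cdot\Psi$. Applying Eq.~\ref{ito} to $N^{-1/2}p\cdot K^{-1}\Psi$, we see that $\int_{t_1}^t u\cdot\Psi\,dt'$ is $O(\eta)$ plus a martingale of quadratic variation $O(1/N)$. A continuous martingale in a Hilbert space, started at zero and with quadratic variation at most $v$, exceeds $y$ in norm with probability at most $4e^{-y^2/4v}$ \cite{ks}. Therefore, outside an event of probability $C\exp(-N^{4\nu}/C)$,
\begin{equation}\label{osc}
\Big|\int_{t_1}^tu\cdot\Psi\,dt'\Big|\le C\eta
\end{equation}
throughout the stopped interval.

By the choice of $r$, the map $x\mapsto\delta_x$ is of class $C^3$ with values in $H^{2-r}$. The same computation thus applies to $\Psi_k=\cD_k\mu\in H^{2-r}$, and the same martingale bound applies to the noise in Eq.~\ref{dmu}. It follows that, with the same probability and on the same interval,
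\begin{equation}\label{track}
\Big\|\mu_t-\mu_{t_1}-\int_{t_1}^t\cA\mu\,dt'\Big\|_{H^{2-r}}\le C\eta ,
\end{equation}
which is the input required by Eq.~\ref{stab}.

The central step is to control the oscillation itself. Its energy $E=|p|^2+u\cdot Ku$ satisfies $RE=0$ and
\begin{align}
GE&=2\tr K+P_1+P_2+P_3,\label{GE}\\
P_1&=-2Ku\cdot\cA\lambda,\nonumber\\
P_2&=u\cdot(\cA K)u+2Ku\cdot(u\cdot\cD)\lambda,\nonumber\\
P_3&=-u\cdot[(u\cdot\cD)K]u .\nonumber
\end{align}
The cubic term carries no small factor and could make $E$ explode. We remove it with a perturbed test function \cite{psv}, paying attention to resonances as in the theory of stiff constraints \cite{born}. On cubic forms in $z$, the eigenvalues of $R$ are $i$ times the signed sums of three square roots of eigenvalues of $K(\mu)$. The determinant $d(\mu)$ of $R$ on this space is a polynomial in $K(\mu)$, and $d(\pi)\ne0$ by (C). Resonances may occur while the hidden variables relax. However, $d(\rho_t)$ is analytic in $t>0$ and has a nonzero limit, so it vanishes for at most countably many $t$.

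Fix $T$, levels $A_0<A$, and $b>0$. Start on the event that $E(0)\le A_0$ and $K(\mu_0)>c$, and stop at the first time $t_\dagger$ at which $E=A$ or $K$ has the eigenvalue $c$. By Eqs.~\ref{stab} and \ref{track}, $\|\mu_t-\rho_t\|\to0$ in probability, uniformly for $t\le T\wedge t_\dagger$. In particular, the probability of stopping before $T$ because of $K$ tends to zero.

Let $\chi\in[0,1]$ be a smooth function of $d(\mu)$, equal to $0$ for $|d|\le b$ and to $1$ for $|d|\ge2b$. By Eq.~\ref{ito}, the drift of $E-N^{-1/2}\chi R^{-1}P_3$ before $t_\dagger$ is at most
\[
C(1+E)+CA^{3/2}(1-\chi)+o(1),
\]
where $C$ does not depend on $A$ or $b$. Gronwall's inequality gives
\begin{equation}
\limsup_{N\to\infty}\mathbb E\,E(T\wedge t_\dagger)\le e^{CT}\big(1+A_0+CA^{3/2}m_b\big),
\end{equation}
where $m_b$ is the measure of $\{t\le T:|d(\rho_t)|\le3b\}$. Since $m_b\to0$ as $b\to0$, the limiting probability of reaching $E=A$ is at most $e^{CT}(1+A_0)/A$. We let $A\to\infty$ and then $A_0\to\infty$, using (B). This proves that, for every fixed $T$,
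\begin{equation}\label{transient}
\sup_{t\le T}E(t)=O_P(1),\qquad \mu_T\to\rho_T\ \text{in probability}.
\end{equation}

For long times we use the damping. By Eq.~\ref{damping}, $P_2=-2u\cdot Ju$ at $\pi$. We can thus choose $\kappa>0$ and a ball $\|\mu-\pi\|\le\delta$ inside $\cP_c$ on which $P_2\le-2\kappa\,u\cdot Ku$, $d(\mu)\ne0$, and Eq.~\ref{local} holds. Choose $t_0$ with $\|\rho_{t_0}-\pi\|\le\delta/(4C_1)$. By Eq.~\ref{transient} it suffices to argue, for each fixed $A$, on the event that $E(t_0)\le A$ and $\|\mu_{t_0}-\pi\|\le\delta/(3C_1)$. Let $t_\dagger$ now be the first time after $t_0$ at which $\|\mu_t-\pi\|=\delta$ or $|z|=N^\nu$.

Adding the usual hypocoercive cross term \cite{villani}, we set
\begin{equation}
\tilde E=1+E-N^{-1/2}\big(R^{-1}P_3+\kappa\,p\cdot u\big).
\end{equation}
Up to $t_\dagger$ we have $N^{-1/2}|z|^4\le1$, because $\nu<1/8$. For large $N$, $\tilde E$ is then within a factor two of $1+E$. Since $R(p\cdot u)=|p|^2-u\cdot Ku$, its drift is at most
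\[
C+C|u|-\kappa E\le C'-\kappa\tilde E/4,
\]
and its quadratic variation grows at a rate at most $C\tilde E$. For a small constant $\kappa'>0$, the drift of $Y=\exp(\kappa'\tilde E)$ is therefore at most $C-Y$. It\^o's formula for $Y$ and for $e^tY$ yields
\begin{equation}\label{moments}
\mathbb E\,Y(t\wedge t_\dagger)\le C_A(1+t),\quad \mathbb E\,[Y(t);\,t<t_\dagger]\le C_A .
\end{equation}
When $|z|=N^\nu$ we have $Y\ge\exp(N^{2\nu}/C)$. Hence the probability of stopping before $2t_{\max}$ because of $z$ tends to zero.

To exclude the other cause, choose $T\ge1$ with $C_1e^{-\alpha_1T}\le e^{-\alpha T}$, and divide the time after $t_0$ into blocks of length $T$. As is customary for mean-field limits (see, e.g., Ref.~\cite{swarm}), we restart the comparison in each block. By a union bound, Eq.~\ref{track}, and Eq.~\ref{osc} for constant $\Psi$, hold in all blocks up to $t_\dagger\wedge2t_{\max}$ with probability tending to one. Let $y_j=\|\mu_{t_0+jT}-\pi\|$. Since $|\mu_t(\phi)|\le\eta$, Eqs.~\ref{stab} and \ref{local} give
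\begin{equation}
y_{j+1}\le e^{-\alpha T}y_j+C\eta ,
\end{equation}
and $\|\mu_t-\pi\|\le C_1y_j+C\eta$ inside block $j$. Thus $\|\mu_t-\pi\|$ never exceeds $\delta/3+C\eta<\delta$, and it is bounded by $C(e^{-\alpha t}+\eta)$. Finally, $\vartheta=u+\lambda(\mu_t)$, where $|\lambda(\mu_t)|\le C\|\mu_t-\pi\|$ and the integral of $u$ is controlled by Eq.~\ref{osc}. This proves (i).

We turn to the systematic error. Put $\xi=\mu_t-\pi$. In the averaging window $\|\xi\|\le C\eta$ and $|\vartheta|\le2N^\nu$ with probability tending to one, and we stop the process if these bounds fail. For smooth $h$,
\begin{multline}\label{dxi}
d\xi(h)=\Big[\xi(Lh)-\sum_l\vartheta_l\,\pi(\nabla\phi_l\cdot\nabla h)\\
-\sum_l\vartheta_l\,\xi(\nabla\phi_l\cdot\nabla h)\Big]dt+dM^h .
\end{multline}
The last sum, which correlates the error with the state of the walkers, is the source of the non-adiabatic bias. Write $\simeq$ for equality up to $O_P(N^\nu\eta^2)=O_P(N^{-1+5\nu})$. Averaging It\^o's formula for the product $\xi(\phi_k)\xi(h)$, whose boundary and martingale terms are $O_P(\eta^2)$, we obtain
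\begin{equation}\label{corr}
\sigma_k^2\langle\vartheta_k\xi(h)\rangle+\sum_l\pi(\nabla\phi_l\cdot\nabla h)\,Q_{lk}\simeq0,
\end{equation}
where $Q_{kl}=\langle\vartheta_k\xi(\phi_l)\rangle$. The choice $h=\phi_l$ gives $\sigma_k^2Q_{kl}+\sigma_l^2Q_{lk}\simeq0$. Since $d\vartheta=N\xi(\phi)dt$, averaging the derivative of $\vartheta_k\vartheta_l$ gives $Q_{kl}+Q_{lk}\simeq0$, and likewise $\langle\xi(\phi)\rangle\simeq0$. For distinct $\sigma_k$ it follows that $Q\simeq0$. Then Eq.~\ref{corr} shows that $\langle\vartheta_k\xi(h)\rangle\simeq0$ for every $h$.

Now let $h$ solve $Lh=-\phi_k$, which is possible because $\pi(\phi_k)=0$. Then $\pi(\nabla\phi_l\cdot\nabla h)=\pi(\phi_l\phi_k)$, and the average of Eq.~\ref{dxi} reads
\[
\sum_l\pi(\phi_k\phi_l)\langle\vartheta_l\rangle\simeq O(\eta/\tau)+O_P\big((N\tau)^{-1/2}\big).
\]
The matrix on the left is invertible, and $\eta/\tau\le(N\tau)^{-1/2}$. This proves (ii).

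The fluctuations follow from Eq.~\ref{ito}. By Eq.~\ref{moments} all moments of $z$ before $t_\dagger$ are bounded uniformly in time. Since $\tau\to\infty$, the boundary and martingale terms disappear on averaging, and $\sqrt N\langle R\Phi\rangle+\langle G\Phi\rangle\to0$ in probability. As $\mu_t\to\pi$ uniformly in the window, we deduce two rules:
\begin{subequations}
\begin{align}
&\langle R\Phi|_\pi\rangle\to0\quad\text{for every }\Phi,\label{rule1}\\
&\langle G\Phi|_\pi\rangle\to0\quad\text{if }R\Phi=0\text{ for all }\mu\text{ near }\pi .\label{rule2}
\end{align}
\end{subequations}
At $\pi$ the variables $w_k=p_k+i\sigma_ku_k$ satisfy $Rw_k=i\sigma_kw_k$. By Eq.~\ref{rule1}, every monomial in the $w_k$ and $\bar w_k$ with nonzero total frequency has vanishing average. This covers all cubic forms, by (C), and the products $u_ku_l$ with $\sigma_k\ne\sigma_l$.

Near $\pi$, extend $\Pi$ as the spectral projector of $K(\mu)$ on the eigenvalues close to $\sigma^2$. This is an observable, and $E_\Pi=p\cdot\Pi p+u\cdot K\Pi u$ is annihilated by $R$. By Eq.~\ref{damping},
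\[
GE_\Pi\big|_\pi=2\sigma^2\tr\Pi-2\,\Pi u\cdot Ju+\text{a cubic form}.
\]
Since $\vartheta-u=O(\eta)$, Eq.~\ref{rule2} gives Eq.~\ref{sumrule}.

If the $\sigma_k$ are rationally independent, there is one such energy $E_k$ for each mode, and $E_k=|w_k|^2$ at $\pi$. The only monomials of zero frequency are the products $\Phi=\prod_kE_k^{\ell_k}$. For these, $(u\cdot\cD)\Phi$ is odd in $z$ and averages to zero. In the rest of $G\Phi$, keeping the terms of zero frequency amounts to dropping $u_ku_l$ for $k\neq l$, and replacing both $p_k^2$ and $\sigma_k^2u_k^2$ by $E_k/2$. Equation \ref{rule2} becomes
\begin{equation}
\sum_{k:\,\ell_k>0}\ell_k\Big[\frac{J_{kk}}{\sigma_k^2}\langle\Phi\rangle-2\ell_k\sigma_k^2\langle\Phi/E_k\rangle\Big]\to0 .
\end{equation}
By induction on the degree, $\langle\Phi\rangle\to\prod_k\ell_k!\,(2\sigma_k^4/J_{kk})^{\ell_k}$. All moments of the $w_k$ thus converge to those of independent circular complex Gaussians, which are determined by their moments. The variance of $u_k=\operatorname{Im}w_k/\sigma_k$ is $\sigma_k^2/J_{kk}$. This completes the proof of the theorem.

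To compare with Ref.~\cite{blp}, let $x=(s,y)$ with a product metric, where $s$ lies on a circle of length $S$ and has diffusion coefficient $D$. Take for the $a_k$ the first normalized sine and cosine pairs, with wave numbers $q_k>0$ and Gaussian weights $g_k\propto\exp(-q_k^2\delta s^2/2)$, and let $F$ be in their span. Suppose for simplicity that the force $f=\partial_sU-F'$, whose equilibrium mean at fixed $s$ is zero, has a variance $v$ independent of $s$. From $La_k=D(a_k''-fa_k')$ we find that $K(\pi)$ and $J$ are diagonal, with
\[
\sigma_k^2=Dg_kq_k^2/S,\qquad J_{kk}=D(q_k^2+v)\,\sigma_k^2 .
\]
A nontrivial sum of real exponentials has finitely many zeros. Hence, for all but finitely many widths $\delta s$, (C) holds and the eigenspaces are exactly the sine and cosine pairs. Equation \ref{sumrule} then gives
\begin{equation}\label{massive}
\frac1S\int ds\,\langle\epsilon^2(s)\rangle\to\frac{1}{DS}\sum_k\frac{g_k}{q_k^2+v}.
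\end{equation}
For $v=0$ this is the periodic version of the formula of Ref.~\cite{blp}. The hidden variables enter only through the force variance, however slowly they diffuse, and at given $D$ they \emph{reduce} the error.

One last question is whether the strong friction limit, also adopted in Ref.~\cite{blp}, can be dropped. It cannot. Let $M$ be a flat torus, keep Eq.~\ref{metab} and assumption (B), and let $dx_i=v_i\,dt$ with
\[
dv_i=-[\nabla(U+\theta\cdot\phi)(x_i)+\zeta v_i]\,dt+\sqrt{2\zeta}\,dW_i .
\]
The initial velocities are standard Gaussians, independent of each other and of the positions and noise. We claim that, for every friction $\zeta$, there are $c',\beta>0$ such that, with $t_N=\beta^{-1}N^{-1/3}\log N$,
\begin{equation}\label{blowup}
\mathbb P\Big(\sup_{t\le t_N}|\theta|>c'N^{2/3}/\log^2N\Big)\to1 .
\end{equation}
By contrast, Eq.~\ref{transient} keeps the overdamped bias bounded.

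To prove Eq.~\ref{blowup}, condition on the initial positions, lift them to $\mathbb R^n$, and give $\mathbb R^{nN}$ the norm $|x|_N^2=N^{-1}\sum_i|x_i|^2$. Define $(B\theta)_i=\nabla(\theta\cdot\phi)(x_i(0))$. Then $B^*B=K(\mu_0)$, which we may assume close to $K(\rho_0)>0$. Put $\Lambda=N^{1/3}$. Let $\mathcal E$ be the event that $|\theta|\le c'\Lambda^2/\log^2N$ and $|x(t)-x(0)|_N\le\delta'$ on $[0,t_N]$. The first condition bounds the displacement by $Cc'/\beta^2$ plus a term that vanishes in probability. So, if $c'$ is chosen small after $\beta$ and $\delta'$, it suffices to show that $\mathbb P(\mathcal E)\to0$.

Take two solutions that differ only in their initial velocities, are driven by the same noise, and both satisfy $\mathcal E$. By the mean value theorem, their rescaled difference $X=(\delta x,\delta v/\Lambda,\delta\theta/\Lambda^2)$ obeys
\begin{gather*}
\dot X=\Lambda(\mathsf A+\mathsf P_t)X,\\
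\mathsf A(X_1,X_2,X_3)=(X_2,-BX_3,B^*X_1),
\end{gather*}
where $\mathsf P_t$ has norm at most $C\delta'+o(1)$. The operator $\mathsf A$ is an orthogonal sum of identical nilpotent blocks and of one $3\times3$ block for each eigenvalue $\omega^2$ of $B^*B$. The eigenvalues of such a block are the cube roots of $-\omega^2$, and two of them have positive real part, as in Maxwell's unstable governor \cite{maxwell}. Write $X=X_++X_-$, with $X_+$ the unstable component. For some $\beta>0$ there is a Euclidean norm, equivalent to the original one uniformly in $N$, in which this splitting is orthogonal and
\[
X_+\cdot\mathsf AX_+\ge3\beta|X_+|^2,\qquad X_-\cdot\mathsf AX_-\le\beta|X_-|^2 .
\]

Let $\delta v(0)$ be a nonzero integer multiple of $Bw/N$, with $w$ a unit eigenvector of $B^*B$. Then $X(0)$ lies in a $3\times3$ block and is not its real eigenvector. After rescaling the norm of $X_-$ by a constant, we thus have $|X_+(0)|\ge2|X_-(0)|$. Choose $\delta'$ so that $\mathsf P_t$ has norm at most $\beta$. The quantity $\Gamma=|X_+|^2-|X_-|^2$ then satisfies $\dot\Gamma\ge4\beta\Lambda\Gamma$, and
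\[
\Gamma(t_N)\ge N^4\,\Gamma(0)\ge N^{4/3}/C .
\]
For large $N$ this is impossible, since $X$ is bounded when both solutions satisfy $\mathcal E$. Consequently, for fixed $k$, at most one of the initial velocities $v(0)+jBw/N$, $j=1,\dots,k$, leads to $\mathcal E$. Each of these shifts changes the Gaussian law of $v(0)$ by $O(k/\sqrt N)$ in total variation. Hence $k\,\mathbb P(\mathcal E)\le1+O(k^2/\sqrt N)$ for every $k$, which proves Eq.~\ref{blowup}.

In summary, many walkers can take the place of the adiabatic hypothesis in overdamped metadynamics. At a fixed deposition rate per walker the systematic error disappears, and the remaining fluctuations are given by equilibrium averages. Slow hidden variables still have to relax, at the rate $\alpha_*$ of the ideally flattened system, and they affect how large $N$ must be, but they no longer distort the limit. The theorem does not cover kernels of infinite rank, resonant weights, walkers that all start in one well, or times beyond $t_{\max}$. Equation \ref{blowup} shows that the limits of strong friction and of many walkers do not commute. Determining how many walkers can be used at a given friction remains open.

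\end{document}
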